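# One Recurrent Network for All Total Polynomial-Time Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

For each $d$, we construct a **fixed** recurrent ReLU network that approximates every continuous operator on $X=C([0,1]^d,[0,1])$, given a code of the operator in its initial state. The argument $u\in X$ is not encoded: at each step, the network picks a point and receives the real value of $u$ there. We determine when this network is efficient.

- **Total operators.** An operator defined on all of $X$ is polynomial-time computable in the sense of Kawamura and Cook if and only if it has a polynomial modulus of continuity and the network, started from a polynomial-time computable code, approximates it in second-order polynomial time.
- **Partial operators.** Totality cannot be dropped. On some compact convex set of Lipschitz functions, integration is in polynomial time, yet every deterministic continuous network needs $\Omega(2^p)$ steps to obtain $p$ bits.

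The difficulty is that a machine chooses its queries by branching, whereas a network must choose them continuously. We find the cost of this constraint up to logarithmic factors. For functionals defined on a whole cube $[0,1]^N$, any $q$ adaptive finite-precision queries can be replaced by $O(q^2\log^2 q)$ continuously chosen ones, independently of $N$, with three times the error. Sometimes $\Omega(q^2)$ are necessary.

**Keywords and phrases** Models of computation, Computable analysis, Second-order complexity, Neural operators, Query complexity

## 1 Introduction

Classical approximation theorems provide a new neural network for each target and each precision. Bournez, Cohen and Wurm [4] showed that one recurrent network is enough for all continuous functions on $[0,1]^d$, and related its number of iterations to Turing machine time. The essential feature of their theorem is that the argument is a raw real vector, with no digits supplied.

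Many problems of numerical analysis take a *function* as their argument, and so do the networks used in operator learning. We ask whether networks still match Turing machines when the raw argument is a function, accessible only through its values.

**What is known about real functions.** Recurrent networks simulate Turing machines on suitably encoded inputs [25]. On raw real inputs, polynomial time in the sense of computable analysis [19] has several descriptions without branching: by arithmetic circuits [14], by piecewise affine circuits [21], and by polynomial differential equations [5]. Convergence rates for fixed recurrent networks are studied in [1]. All these results concern finitely many real inputs, which the computation has time to read in full.

**What is known about operators.** Networks approximate continuous operators on compact sets [8]. That theorem and architectures such as DeepONet [23] sample the argument at points fixed in advance, and strong lower bounds are known for standard architectures [22]. Fixed sample points cannot capture efficient computation. For example, $u\mapsto u(u(0))$ takes two adaptive evaluations, but $Q$ fixed ones leave an error $\Omega(1/Q)$ on 1-Lipschitz functions. Particular adaptive algorithms, such as mesh refinement, have been emulated by recurrent networks [3].

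The standard notion of polynomial time for operators is due to Kawamura and Cook [17], building on [16]; see [12] for analytic properties of such functionals. It is defined by oracle machines that branch on rational approximations. To our knowledge, no description of this class by continuous operations on the values of the argument was known.

**What is known about the cost of branching.** Feasible real random access machines use multivalued comparisons [7], which a network does not have. Smale [26] gave topological lower bounds on the number of branchings in root finding. Information-based complexity compares adaptive with non-adaptive algorithms [24]. Its adaptive algorithms may choose the next measurement discontinuously, even when each measurement is continuous [20].

**Our results.** We prove that one network, with $2d+O(1)$ real state variables, computes every total polynomial-time operator in polynomial time. No step-by-step simulation can give this result, because the corresponding statement for partial operators is false. Our proof uses the correctness of the machine on inputs other than the one being processed.

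## 2 Our contributions

All norms are supremum norms, and $d\ge1$ is fixed. We write $X=C([0,1]^d,[0,1])$, and $\mathbb D_m$ for the set of multiples of $2^{-m}$ in $[0,1]$. Section 3 recalls the notions from computable analysis.

**The finite-dimensional theorem.** We recall our starting point for comparison. Our proofs do not depend on it.

▶ **Theorem 1** ([4, Theorem 3]). *There is a ReLU-net with the following property. For each continuous $f$ on $[0,1]^d$ and each $p$, some iterate of the net, applied to $x$, a name of $f$ and $2^{-p}$, returns $f(x)$ within $2^{-p}$ for all $x\in[0,1]^d$.*

**Our contributions.** Consider a ReLU-net $\mathbf{NN}:[0,1]^{D+1}\to[0,1]^D$. Its state $s\in[0,1]^D$ contains an evaluation point $y\in[0,1]^d$, a *probe position* $t\in[0,1]^d$, an output $z$ and a *code* $c$. On the argument $u\in X$, the state evolves by
$$s_{T+1}=\mathbf{NN}\big(s_T,\,u(t_T)\big).$$
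Initially, all coordinates other than $y$ and $c$ are zero. We write $\mathbf{NN}^{[T]}_c(u)(y)$ for the output $z_T$.

▶ **Theorem 2** (Main theorem 1: Universality). *There is a ReLU-net $\mathbf{NN}$, with rational weights and $D=2d+O(1)$, such that every continuous $G:X\to X$ has a code $c\in[0,1]$ for which $\|\mathbf{NN}^{[T]}_c(u)-G(u)\|\to0$ as $T\to\infty$, uniformly on compact subsets of $X$.*

From now on, $\mathbf{NN}$ is this network. For $K\subseteq X$, we say that $\mathbf{NN}$ *computes $G:K\to X$ in polynomial time* if there are a polynomial-time computable real $c\in[0,1]$ and a second-order polynomial $P$ such that
$$\|\mathbf{NN}^{[T]}_c(u)-G(u)\|\le2^{-p}\qquad\text{for all }T\ge P(\mu,p),\tag{1}$$
for every $p$, every $u\in K$ and every modulus of continuity $\mu$ of $u$. The network is given neither $p$ nor $\mu$.

▶ **Theorem 3** (Main theorem 2: Second-order polynomial time). *An operator $G:X\to X$ is polynomial-time computable if and only if it has a polynomial modulus and $\mathbf{NN}$ computes it in polynomial time.*

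Constant operators $G(u)=f$ give back the setting of [4], apart from the bounds on dimension and width. The modulus condition is needed (Example 16).

Our lower bounds hold in a much larger model. A *continuous algorithm with $Q$ probes* evaluates its argument at points $t_1,\dots,t_Q$, where each $t_j$ is a continuous function of the $j-1$ previous answers. Its output is an arbitrary function of the answers. This includes $Q$ steps of any deterministic recurrent network with continuous activations, whatever its size, weights and code.

▶ **Theorem 4** (Main theorem 3: Partial operators).

1. *Let $K\subseteq X$ consist of 1-Lipschitz functions. Then $\mathbf{NN}$ computes $G:K\to X$ in polynomial time if and only if $G$ extends to a polynomial-time computable operator $X\to X$.*
2. *For $d=1$, there is a compact convex set $K$ of 1-Lipschitz functions on which $\int_0^1u$ is computable within $2^{-p}$ in polynomial time with $O(p)$ queries, while every continuous algorithm with $Q\ge1$ probes has worst-case error at least $1/(16(Q+1))$.*

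On this set, continuous algorithms improve on the midpoint rule by at most a constant factor.

**Main technical contribution.** A continuous map cannot extract digits from every real number. For one real input, [4] runs two shifted decoders, of which at least one succeeds. For $n$ inputs, a majority of $2n+1$ shifted decoders succeeds. This argument breaks down for operators. Different decoders lead to different queries, and each of them may then meet a new value on which it fails.

We isolate the problem in a finite setting. A *table* is a vector $x=(x_0,\dots,x_{N-1})\in[0,1]^N$, where $N$ should be thought of as exponentially large. Let $\hat x$ be its linear interpolant on $[0,N-1]$, extended by constants. This function is 1-Lipschitz.

An *oracle circuit* $C$ of precision $m$ is a Boolean circuit with *query gates*. Such a gate receives an index $i<N$ in binary and returns the entry $a_i$ of a table $a\in\mathbb D_m^N$. The output $C(a)$ is a dyadic number in $[0,1]$, and the size of $C$ counts gates and wires. We say that $C$ *computes $F:[0,1]^N\to[0,1]$ within $\varepsilon$* if
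$$|C(a)-F(x)|\le\varepsilon\qquad\text{whenever }\|a-x\|\le2^{-m}.\tag{2}$$

A *probe network* is a sequence of neurons, each of which applies ReLU, the identity or $\hat x$ to a dyadic affine combination of earlier neurons. Neurons of the last kind are its *probes*. Its size is the bit length of its description. A probe network is a continuous algorithm for the argument $\hat x$.

▶ **Theorem 5** (Removing the branching). *Let an oracle circuit $C$ with $q\ge1$ query gates compute $F:[0,1]^N\to[0,1]$ within $\varepsilon$. From $C$, one can construct in polynomial time a probe network with $O(q^2\log^2(2q))$ probes whose output lies in $[0,1]$ and is within $3\varepsilon$ of $F(x)$ for every $x\in[0,1]^N$.*

▶ **Theorem 6** (The exponent 2 is optimal). *For each power of two $n$, there is a continuous piecewise affine $F:[0,1]^{n^2+n}\to[0,1]$ with the following properties. For every $p$, an oracle circuit of size polynomial in $n$ and $p$, with $5n$ query gates, computes $F$ within $2^{-p}$. Every continuous algorithm that approximates $F$ with error less than $1/2$ makes at least $n^2/3$ probes.*

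**Discussion of the methods.** Several ingredients are borrowed. Stacks in base 4 come from [25], and our interpreter follows [4, Lemma 16]. Shifted decoders, combined by an average or a median, are used in [9, 10]. The intersection of certificates of a total function is the argument of [2]. Learning frequent queries goes back to [15], and voting over rounds that are either correct or informative appears in [6]. Our schedule uses the blocks of [11], and the function in Theorem 6 is in the spirit of [13].

Two steps are new. First, we select frequent queries by order statistics, which are continuous and whose number does not depend on the number of decoders. Second, we show that the resulting continuous algorithm can be run with a constant number of real registers.

## 3 Basic definitions and statements

Let $\sigma(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$, which clips $x$ to $[0,1]$. ReLU-nets compute $\min$ and $\max$ exactly, so a net of polynomial size can sort a list of reals. They simulate Boolean circuits through $\mathrm{NAND}(a,b)=\sigma(2-a-b)$. On non-Boolean inputs, all simulated gates still take values in $[0,1]$.

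A *modulus* of $u\in X$ is a nondecreasing $\mu:\mathbb N\to\mathbb N$ such that $\|t-t'\|\le2^{-\mu(k)}$ implies $|u(t)-u(t')|\le2^{-k}$. *Second-order polynomials* $P(\mu,p)$ are built from $p$ and positive integers by sums, products and applications of $\mu$. They are monotone and closed under substitution. A real is *polynomial-time computable* if it can be approximated within $2^{-k}$ in time polynomial in $k$.

▶ **Definition 7** (Polynomial time [17]). *A* name *of $u\in X$ is a pair $(\mu,\varphi)$, where $\mu$ is a modulus of $u$ and $\varphi(t,k)\in\mathbb D_k$ is within $2^{-k}$ of $u(t)$ for every dyadic point $t$. An operator $G:K\to X$ is* polynomial-time computable *if an oracle Turing machine, given any name $(\mu,\varphi)$ of any $u\in K$, computes a name of $G(u)$, answering requests of length $\ell$ in time $P(\mu,\ell)$ for a fixed second-order polynomial $P$. Precisions and values of moduli are written in unary.*

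This is the representation of [17], up to polynomial-time translations of names.

▶ **Definition 8** (Polynomial modulus). *A second-order polynomial $P_G$ is a* polynomial modulus *of $G:X\to X$ if $|G(u)(y)-G(v)(y')|\le2^{-p}$ whenever $u$ and $v$ both have modulus $\mu$ and $\|u-v\|,\|y-y'\|\le2^{-P_G(\mu,p)}$.*

The next two lemmas are routine.

▶ **Lemma 9.** *A polynomial-time computable $G:X\to X$ has a polynomial modulus.*

**Proof.** The machine writes a modulus of $G(u)$ in unary. Hence there is a second-order polynomial $\nu=\nu(\mu,p)$ such that $G(u)$ varies by at most $2^{-p-2}$ over distances $2^{-\nu}$, for every $u$ with modulus $\mu$. Let the second-order polynomial $B=B(\mu,p)$ bound the running time on requests $(y'',p+2)$ with $y''\in\mathbb D_\nu^d$.

Suppose that $\|y-y'\|\le2^{-\nu-1}$ and $\|u-v\|\le2^{-B-1}$. Choose $y''\in\mathbb D_\nu^d$ within $2^{-\nu}$ of both $y$ and $y'$. For $k\le B$, a point of $\mathbb D_k$ nearest to $u(t)$ is within $2^{-k}$ of $v(t)$. So $u$ and $v$ have names on which the machine gives the same answer to $(y'',p+2)$. It follows that $|G(u)(y)-G(v)(y')|\le4\cdot2^{-p-2}$, and we take $P_G=\nu+B+1$. ◀

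For values $x$ on the grid $\mathbb D_n^d$, let $Ix\in X$ be their multilinear interpolant. Each value $Ix(t)$ is a convex combination of $2^d$ entries located within $2^{-n}$ of $t$, and $Ix$ is $d2^n$-Lipschitz. Let $I_nu$ be the interpolant of the restriction of $u$ to this grid.

▶ **Lemma 10.** *Let $u$ have modulus $\mu$. Then $\|u-I_nu\|\le2^{-k}$ for $n\ge\mu(k)$. Moreover, $u$ and all the $I_nu$ have the modulus $\mu'(k)=\mu(k+2)+k+d$. Consequently, if $G$ has a polynomial modulus $P_G$, then*
$$\|G(I_nu)-G(u)\|\le2^{-p}\qquad\text{for all }n\ge\mu(P_G(\mu',p)).\tag{3}$$

**Proof.** The first claim follows from the convex combination. Let $\|t-t'\|\le2^{-\mu'(k)}$. If $n\ge\mu(k+2)$, comparison with $u$ gives $|I_nu(t)-I_nu(t')|\le3\cdot2^{-k-2}$. Otherwise, the Lipschitz bound gives $d2^{n-\mu'(k)}\le2^{-k}$. ◀

## 4 Programming with a fixed network

Our programs act on registers with values in $[0,1]$. These are $y_1,\dots,y_d$, $t_1,\dots,t_d$, $z$, and a constant number of work registers. An *instruction* has the form
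$$r_i\leftarrow\sigma\Big(\alpha+\beta\,u(t)+\sum_j\alpha_jr_j\Big),\qquad\alpha,\beta,\alpha_j\in\{0,\pm\tfrac14,\pm\tfrac12,\pm1,\pm2,\pm4\}.$$
There are finitely many instructions, which we number $0,\dots,H-1$. A *program* is a sequence of instructions, without tests or jumps. The *code* of an infinite program $w_1w_2\dots$ is $c=\sum_{j\ge1}(2w_j+1)(2H)^{-j}$.

▶ **Lemma 11** (The network). *There is a rational ReLU-net $\mathbf{NN}:[0,1]^{D+1}\to[0,1]^D$, with $D=2d+O(1)$, which executes one instruction per iteration when started from the code of a program.*

**Proof.** We have $2Hc\in[2w_1+1,2w_1+2]$. Hence $\chi_i=\sigma(2Hc-2i)-\sigma(2Hc-2i-2)$ equals 1 for $i=w_1$, and 0 otherwise. Let $f_i(r,u(t))$ be the vector of registers after instruction $i$. The network performs, coordinatewise,
$$r\leftarrow\sigma\Big(\sum_i\mathrm{ReLU}\big(f_i(r,u(t))+\chi_i-1\big)\Big),\qquad c\leftarrow\sigma\Big(2Hc-\sum_i(2i+1)\chi_i\Big).$$
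This applies $w_1$ and leaves the code of $w_2w_3\dots$. ◀

Programs can carry out the following operations.

- **Storing bits.** We push a bit $b$ on a stack $r$ by $r\leftarrow\sigma(r/4+b/2+1/4)$. We pop it by $b\leftarrow\sigma(4r-2)$ followed by $r\leftarrow\sigma(4r-2b-1)$. Two stacks form a tape, on which any prescribed cell can be reached in linearly many instructions.
- **Evaluating a Boolean circuit.** We keep the gate values on the tape and apply NAND. The program has polynomial length.
- **Turning bits into a real.** Starting from $r=0$, we apply $r\leftarrow\sigma(r/2+b/2)$ to the fractional bits, least significant first, and then add the units bit.
- **Comparing softly.** We obtain $\sigma(2^k(r-r'))$ from $\sigma(r-r')$ by $k$ clipped doublings.

We also need a family of decoders. Fix a precision $m$ and a power of two $M$, and put $\delta=2^{-m}/M$. A real $v$ *spoils* the index $\ell\in\{0,\dots,M-1\}$ if
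$$v\in2^{-m}\mathbb Z+\big(\ell\delta,(\ell+1)\delta\big).$$
These sets are disjoint, so each real spoils at most one index.

▶ **Lemma 12** (Decoders). *For each $\ell$, there is a map from $v\in[0,1]$ to $(b_1,\dots,b_m)\in[0,1]^m$ with the following property. If $v$ does not spoil $\ell$, then the $b_i$ are bits and $|v-\sum_ib_i2^{-i}|\le2^{-m}$. Such a map can be implemented by a ReLU-net, and by a program, of size polynomial in $m$ and $\log M$.*

**Proof.** Let $a_0=0$. For $i=1,\dots,m$, put
$$\theta_i=a_{i-1}+2^{-i}-2^{-m}+\ell\delta,\qquad b_i=\sigma\big((v-\theta_i)/\delta\big),\qquad a_i=a_{i-1}+b_i2^{-i}.$$
If the earlier $b_j$ are bits, then $\theta_i\in[0,1]\cap(2^{-m}\mathbb Z+\ell\delta)$. So either $v\le\theta_i$ and $b_i=0$, or $v\ge\theta_i+\delta$ and $b_i=1$. Both cases preserve the invariant $a_i-2^{-m}\le v\le a_i+2^{-i}$. The formulas describe a ReLU-net. A program computes $\theta_i$ on its tape, turns it into a real and compares softly. ◀

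## 5 Main technical statement: proof of Theorem 5

The network runs many copies of $C$ on guessed tables. The copies do not probe the true table. They only propose indices, and the network probes those that are proposed often.

### 5.1 The construction

Let $R=2^L$ be the least power of two such that $R>4q(L+1)$. For $1\le r\le R$, let $e(r)$ be the largest power of two dividing $r$. The *block* of $r$ is $\{r-e(r)+1,\dots,r\}$. We use two facts about blocks.

- For $r<R$, the set $\{1,\dots,r\}$ is a disjoint union of at most $L$ blocks. Indeed, removing the block of $r$ clears one binary digit of $r$.
- Blocks of equal length are disjoint, so $\sum_re(r)\le R(L+1)$.

Put $Q=q\sum_re(r)$. Since $R=O(q\log(2q))$, we have $Q=O(q^2\log^2(2q))$. Let $M$ be the least power of two with $M\ge8Q$. Finally, put $k=\lceil\log_2N\rceil$ and $\eta=2^{-m-3}$. We use the $M$ decoders of Lemma 12 with precision $m+k+3$.

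The network keeps a *record* of the pairs $(t,\hat x(t))$ probed so far, all with $t\in[0,2^k]$. The record is initially empty. Each round $r=1,\dots,R$ has three steps.

**Step 1: Guess.** Each copy $\ell<M$ applies its decoder to $t/2^k$ and to $\hat x(t)$, for every recorded pair. This gives approximations $(\tilde t,\tilde v)$ of the pairs. They define a table $a^{r,\ell}\in\mathbb D_m^N$ as follows. If some pair has $|\tilde t-i|\le\eta$, take the first such pair and let $a^{r,\ell}_i$ be a point of $\mathbb D_m$ nearest to its $\tilde v$. Otherwise, let $a^{r,\ell}_i=0$.

**Step 2: Run.** Each copy evaluates $C$ on $a^{r,\ell}$. The table is never written out: a Boolean circuit answers each query by scanning the decoded record. We call this evaluation the *run* $(r,\ell)$. Its output $z^{r,\ell}$ and its $q$ queried indices are turned into reals by weighted sums of their bits. The latter $q$ reals are its *proposals*. Even if decoding has failed, the proposals are some reals in $[0,2^k]$.

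**Step 3: Probe.** Sort the $qM\,e(r)$ proposals made during the block of $r$. Probe those of ranks $M,2M,3M,\dots$, and add the results to the record.

After the last round, the network sorts the $RM$ numbers $z^{r,\ell}$ and returns the one of rank $RM/2$, clipped by $\sigma$.

Round $r$ makes $q\,e(r)$ probes, so there are $Q$ probes in total. This count does not involve $M$, which is why we could choose $M$ larger than $Q$. The whole network is constructible in polynomial time.

### 5.2 Correctness

Fix $x\in[0,1]^N$. Call a copy *spoiled* if it is spoiled by one of the numbers $t/2^k$ or $\hat x(t)$ in the final record. At most $2Q\le M/4$ copies are spoiled. All other copies perform Steps 1 and 2 exactly as described.

An index $i$ is *known at round $r$* if a probe was made at exactly $i$ in an earlier round. For an unspoiled copy $\ell$,
$$|a^{r,\ell}_i-x_i|\le2^{-m}\qquad\text{if $i$ is known at round $r$.}\tag{4}$$
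Indeed, some decoded pair then has $|\tilde t-i|\le\eta$. The first such pair has $|t-i|\le2\eta$, and so $|\tilde v-x_i|\le3\eta$, because $\hat x$ is 1-Lipschitz. Rounding to $\mathbb D_m$ adds at most $2^{-m-1}$.

For the analysis, fix $a^*\in\mathbb D_m^N$ with $\|a^*-x\|\le2^{-m}$. Let $E$ be the set of indices that $C$ queries on $a^*$, so that $|E|\le q$. Call a run $(r,\ell)$ of an unspoiled copy *blind* if it queries an index of $E$ that is not known at round $r$.

**Claim A.** *If $\ell$ is unspoiled and the run $(r,\ell)$ is not blind, then $|z^{r,\ell}-F(x)|\le3\varepsilon$.*

Define three tables:

- $x'$ equals $x$ on $E$, and $a^{r,\ell}$ elsewhere;
- $a'$ equals $a^*$ on $E$, and $a^{r,\ell}$ elsewhere;
- $a''$ equals $a^*$ on the indices of $E$ not known at round $r$, and $a^{r,\ell}$ elsewhere.

By (4) and the choice of $a^*$, both $a'$ and $a''$ are within $2^{-m}$ of $x'$. Hence (2), applied at $x'$, gives $|C(a')-C(a'')|\le2\varepsilon$. This is where we need $C$ to be correct on the whole cube.

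Changing entries that are not queried does not affect an evaluation of $C$. Thus $C(a')=C(a^*)$ and, since the run is not blind, $C(a'')=z^{r,\ell}$. Together with $|C(a^*)-F(x)|\le\varepsilon$, this proves Claim A.

**Claim B.** *Fewer than $RM/4$ runs are blind.*

If an index is proposed at least $M$ times during a block, it occupies $M$ consecutive ranks in the sorted list. One of these ranks is a multiple of $M$. The index is therefore probed at the end of the block, whatever the spoiled copies propose.

Let $i\in E$, and let $r\le R$ be the last round at which $i$ is not known. The rounds $1,\dots,r-1$ split into at most $L$ blocks, and $i$ is proposed fewer than $M$ times in each of them. Round $r$ has $M$ runs. So at most $(L+1)M$ unspoiled runs query $i$ while it is not known. Summing over $E$ gives at most $q(L+1)M<RM/4$ blind runs, which proves Claim B.

At most $RM/4$ runs belong to spoiled copies. By the two claims, more than half of the numbers $z^{r,\ell}$ lie in $[F(x)-3\varepsilon,F(x)+3\varepsilon]$. So does the number of rank $RM/2$, and clipping does not increase its error. ◀

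## 6 From probe networks to the fixed network and back

The network of Section 5 stores polynomially many reals, while $\mathbf{NN}$ has a constant number of registers. We therefore return to a Boolean computation. The detour gains a property that the original circuit may lack: its queries stay in one small set, however the answers are rounded.

▶ **Lemma 13** (Confining the queries). *Let $\mathcal N$ be a probe network of size $S$ with $Q\ge1$ probes and output in $[0,1]$, and let $p\ge1$. In time polynomial in $S$, $p$ and $\log N$, one can construct an oracle circuit $C'$, of some precision $m$, that computes $\mathcal N$ within $2^{-p}$ and has the following property. For every $x$, there is a set $U(x)$ of at most $4Q$ indices that contains all queries of $C'$ on all tables $a$ with $\|a-x\|\le2^{-m}$.*

**Proof.** Put $m=S^2+p+1$. The circuit evaluates the neurons in order, using $\hat a$ in place of $\hat x$ and rounding each value to a multiple of $2^{-m}$. It clips the final value to $[0,1]$. All numbers involved have polynomially many bits.

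There are at most $S$ neurons, the absolute values of the weights entering a neuron sum to at most $2^S$, and all activations are 1-Lipschitz. Thus the largest error $e_j$ among the first $j$ neurons satisfies $e_{j+1}\le2^Se_j+2^{1-m}$. The argument and the value of every neuron therefore have error at most $2^{S^2+1-m}=2^{-p}\le1/2$.

To evaluate a probe, the circuit clips its computed position to $[0,N-1]$ and reads the two adjacent entries. Their indices are within $3/2$ of the clipped position of the same probe in the exact evaluation of $\mathcal N$ on $x$. This leaves at most four possible indices per probe. ◀

Let $x_n(u,y)$ be the table that lists the values of $u$ on $\mathbb D_n^d$ in lexicographic order, followed by $y_1,\dots,y_d$. Its length is $N_n=(2^n+1)^d+d$.

▶ **Lemma 14** (From a probe network to a program). *Let $\mathcal N$ and $p$ be as in Lemma 13, with $N=N_n$. In time polynomial in $S$, $p$ and $n$, one can construct a finite program that ends with $|z-\mathcal N(x_n(u,y))|\le2^{1-p}$, for all $u$, all $y$ and all initial values of the other registers. It never writes to $y$, and it writes to $z$ only in its last instruction.*

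**Proof.** Write $x=x_n(u,y)$, and take $C'$ and $m$ from Lemma 13. Put $B=4Q$, and let $M$ be the least power of two with $M\ge4B$.

*One run.* For $\ell<M$, the subprogram $\mathrm{Run}_\ell$ clears the stacks, evaluates $C'$ on the tape and places the result in a work register $h$. At a query gate, it computes from the index a grid point and bits $b_0,\dots,b_d$. Exactly one of these bits is 1, indicating whether the entry is a value of $u$ or a particular coordinate of $y$. It loads the grid point into $t$ and forms
$$\sigma(u(t)+b_0-1)+\sum_{j=1}^d\sigma(y_j+b_j-1),$$
which is the requested entry of $x$. It then applies decoder $\ell$, of precision $m$.

Call $\ell$ *good* if no $x_i$ with $i\in U(x)$ spoils it. All but at most $B$ indices are good. For a good $\ell$, let $a$ consist of the decoded entries on $U(x)$ and of nearest points of $\mathbb D_m$ elsewhere. Then $\|a-x\|\le2^{-m}$, so $C'$ queries $a$ only within $U(x)$. By induction on the gates, $\mathrm{Run}_\ell$ follows the evaluation of $C'$ on $a$. Its result therefore lies in
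$$J=[\mathcal N(x)-2^{-p},\,\mathcal N(x)+2^{-p}].$$
For any other $\ell$, the result is some number in $[0,1]$.

*Combining the runs.* We use two further registers $g$ and $\rho$, which the runs do not modify. Initially, $g=0$ and $\rho=1$. A *pass* executes, for $\ell=0,\dots,M-1$, the subprogram $\mathrm{Run}_\ell$ followed by
$$g\leftarrow h-\sigma(h-g-\rho)+\sigma(g-\rho-h).$$
This moves $g$ towards $h$ by $\min(\rho,|h-g|)$. After each pass, we halve $\rho$.

Let $\Delta$ be the distance from $g$ to $J$. A good $\ell$ replaces $\Delta$ by $\max(\Delta-\rho,0)$, and any other $\ell$ increases it by at most $\rho$. Suppose that $\Delta\le2B\rho$ at the start of a pass, as holds for the first one. If $\Delta$ never vanished during the pass, its final value would be at most $2B\rho+B\rho-(M-B)\rho\le0$, a contradiction. So $\Delta$ vanishes at some point, and it is at most $B\rho$ at the end. Halving $\rho$ restores the hypothesis.

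After $p+\lceil\log_2B\rceil+1$ passes, we have $\Delta\le2^{-p}$. The last instruction copies $g$ to $z$. ◀

In the other direction, numerical simulation suffices.

▶ **Lemma 15** (From the network to a machine). *Let $c\in[0,1]$ be polynomial-time computable. Given a name of $u$ and a dyadic $y$, one can compute $\mathbf{NN}^{[T]}_c(I_nu)(y)$ within $2^{-k}$ in time polynomial in $n$, $T$, $k$ and the length of $y$. This value is $2^{O((n+1)T)}$-Lipschitz in $y$. If $u$ is 1-Lipschitz, it differs from $\mathbf{NN}^{[T]}_c(u)(y)$ by at most $2^{O(T)-n}$.*

**Proof.** The map $s\mapsto\mathbf{NN}(s,I_nu(t))$ is $O(2^n)$-Lipschitz, and $2^d$ queries evaluate it to any given precision. So it suffices to work with $k+O((n+1)T)$ bits. The Lipschitz bound in $y$ follows by composition. If $u$ is 1-Lipschitz, then $s\mapsto\mathbf{NN}(s,u(t))$ is $O(1)$-Lipschitz, and replacing $u$ by $I_nu$ perturbs each step by $O(2^{-n})$. ◀

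## 7 Proofs of Theorems 2, 3 and 4(1)

**Proof of Theorem 2.** Define $F_n:[0,1]^{N_n}\to[0,1]$ by $F_n(x,y)=G(Ix)(y)$. This function is continuous on the whole cube, hence uniformly continuous. So some oracle circuit $C_n$ computes it within $2^{1-n}$: it reads all entries with enough precision and looks up the result.

Apply Theorem 5 to $C_n$, and then Lemma 14 with $p=n$. We obtain a program $W_n$ that ends with
$$|z-G(I_nu)(y)|\le8\cdot2^{-n}.\tag{5}$$
Let $c$ be the code of $W_1W_2W_3\dots$. At every time after the end of $W_n$, the output satisfies (5) for some index $n'\ge n$, which depends only on the time.

It remains to see that $G(I_nu)\to G(u)$ uniformly on compact sets. If $u_j\to u$ and $n_j\to\infty$, then $I_{n_j}u_j\to u$, because interpolation does not increase distances. Hence $\|G(I_{n_j}u_j)-G(u_j)\|\to0$, and the claim follows by compactness. ◀

**Proof of Theorem 3.** Suppose that $G$ is polynomial-time computable. By Lemma 9, it has a polynomial modulus $P_G$. We show that the circuits $C_n$ above can be constructed in time polynomial in $n$.

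Every interpolant on $\mathbb D_n^d$, whatever its values, has the modulus $\mu_n(k)=k+n+d$. Put $m=P_G(\mu_n,n)$, which is an ordinary polynomial in $n$. Then $F_n$ varies by at most $2^{-n}$ over distances $2^{-m}$.

Given a table $(a,y)$ of precision $m$, we run the machine for $G$ on the request $(y,n)$. We supply $\mu_n$ as the modulus, and answer each query to $Ia$ from $2^d$ entries of $a$. Since $Ia\in X$, the machine returns $F_n(a,y)$ within $2^{-n}$, in time polynomial in $n$. The usual translation of machines into circuits gives $C_n$.

Thus $W_n$ is constructible in time polynomial in $n$, and $c$ is polynomial-time computable. By (3) and (5), the error is at most $2^{-p}$ at all times after the end of $W_n$, where
$$n=\mu(P_G(\mu',p+1))+p+4.$$
The length of $W_1\dots W_n$ is bounded by a polynomial in $n$, hence by a second-order polynomial in $(\mu,p)$. This proves (1).

Conversely, suppose that (1) holds on $X$ and that $P_G$ is a polynomial modulus. Given a name $(\mu,\varphi)$ of $u$, we output $P_G(\mu,\cdot)$ as a modulus of $G(u)$. On a request $(y,p)$, we compute
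$$n=\mu(P_G(\mu',p+3))\qquad\text{and}\qquad T=P(\mu',p+3).$$
Since $I_nu$ has modulus $\mu'$, inequalities (1) and (3) show that $\mathbf{NN}^{[T]}_c(I_nu)(y)$ is within $2^{-p-2}$ of $G(u)(y)$. We compute it within $2^{-p-2}$ by Lemma 15, and round to a nearest point of $\mathbb D_p$. The running time is bounded by a second-order polynomial. ◀

▶ **Example 16.** The modulus condition cannot be omitted. Let $d=1$, and let $G(u)$ be the constant $\sum_{j\ge1}2^{-j}u^{\circ j}(0)$, where $u^{\circ j}$ is the $j$-th iterate of $u$. By repeating the instruction $t\leftarrow\sigma(u(t))$, the network computes this continuous operator in polynomial time.

Now take $u(t)=\sqrt t$ and $v=\max(u,\delta)$ with $\delta=2^{-2^{n-1}}$. Both have the modulus $k\mapsto2k$, and $\|u-v\|=\delta$. But $G(u)=0$, while $v^{\circ n}(0)=1/2$ gives $G(v)\ge2^{-n-1}$. So $G$ has no polynomial modulus, and by Lemma 9 it is not polynomial-time computable.

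**Proof of Theorem 4(1).** If $G$ has such an extension, apply Theorem 3 to it.

Conversely, suppose that (1) holds on $K$. Put $T(p)=P(\mathrm{id},p)$. By Lemma 15, there is a polynomial $n(p)$ such that
$$G_p(u)=\mathbf{NN}_c^{[T(p)]}(I_{n(p)}u)$$
is within $2^{1-p}$ of $G(u)$ for $u\in K$. Let $\mathrm{clip}_p$ be the projection onto $[-2^{2-p},2^{2-p}]$. For every $u\in X$, define
$$\widetilde G(u)=\sigma\Big(G_0(u)+\sum_{p\ge0}\mathrm{clip}_p\big(G_{p+1}(u)-G_p(u)\big)\Big).$$
On $K$, no term is clipped, so $\widetilde G=G$. On all of $X$, the first $k+O(1)$ terms determine $\widetilde G(u)$ within $2^{-k}$. Lemma 15 evaluates these terms and bounds their Lipschitz constants in $y$ by $2^{\mathrm{poly}(k)}$. This gives a name of $\widetilde G(u)$ in polynomial time. ◀

## 8 Lower bounds: proofs of Theorems 6 and 4(2)

Both proofs use two properties of a continuous algorithm, which follow by induction on the probes. Its probe positions depend continuously on its argument. Moreover, it behaves identically on any second argument that agrees with the first at those positions.

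### 8.1 A quadratic gap for a total functional

**Proof of Theorem 6.** The table consists of *weights* $w_1,\dots,w_n$ and an $n\times n$ matrix $(A_{i,k})$. A *candidate* is a pair $\kappa=(j,\tau)$, where $j$ is a row and $\tau$ assigns a column to each row. Put $\gamma=1/(2n^{n+1})$. In lexicographic order, give the $n^{n+1}$ candidates the *labels* $\lambda_\kappa=2\gamma,4\gamma,\dots,1$. Define
$$\Delta_\kappa=\max\Big\{\mathrm{ReLU}(\tfrac1n-w_j),\ \max_{k\ne\tau(j)}A_{j,k},\ \max_i\min\big(w_i,|A_{i,\tau(i)}-\lambda_\kappa|\big)\Big\}$$
and $F=\max_\kappa\mathrm{ReLU}(1-\Delta_\kappa/\gamma)$.

Call $\kappa$ *active* if $\Delta_\kappa<\gamma$, and call row $i$ *heavy* if $w_i\ge\gamma$. An entry *shows* a number if their distance is less than $\gamma$. Each entry shows at most one of the numbers $0,2\gamma,\dots,1$. If $\kappa=(j,\tau)$ is active, then:

- row $j$ is heavy, since $w_j>1/n-\gamma\ge\gamma$;
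- $A_{i,\tau(i)}$ shows $\lambda_\kappa$ in every heavy row $i$;
- all other entries of row $j$ show 0.

*The algorithm.* Read the weights. If no row is heavy, then $F=0$. Otherwise, read one heavy row. List the candidates $(j,\tau)$ whose label is shown there and whose row $j$ is heavy. This list has at most $n$ members and includes every active candidate.

While the list contains distinct candidates $\kappa=(j,\tau)$ and $\kappa'=(j',\tau')$, read $A_{j,\tau'(j)}$. If this entry shows $\lambda_{\kappa'}$, then $\kappa$ is not active. Otherwise, $\kappa'$ is not active. So each query removes one candidate. If a candidate remains at the end, at most $2n$ further queries give its $\Delta_\kappa$.

This computes $F$ exactly with at most $5n$ queries, in polynomial time on dyadic tables. As $F$ is $(1/\gamma)$-Lipschitz, condition (2) holds with $\varepsilon=2^{-p}$ and $m=p+\log_2(1/\gamma)$.

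*The lower bound.* Take a continuous algorithm with $Q$ probes and error less than $1/2$. We may clip its probe positions to $[0,N-1]$. Run it on the tables $(w,0)$, where $w$ ranges over the probability simplex. On all of them, $F=0$. Say that an entry is *touched* if its index is at distance at most 1 from a probe position. Let $Z_i$ be the set of $w$ for which all of row $i$ is touched. By continuity, $Z_i$ is closed.

We claim that every $w$ belongs to some $Z_i$ with $w_i>0$. Otherwise, choose $\tau$ such that $A_{i,\tau(i)}$ is untouched whenever $w_i>0$, and choose $j$ with $w_j\ge1/n$. Write $\lambda_{(j,\tau)}$ into these untouched entries. The algorithm receives the same answers, but now $\Delta_{(j,\tau)}=0$ and $F=1$. This contradicts the error bound.

The Knaster–Kuratowski–Mazurkiewicz lemma [18] states that closed subsets $Z_1,\dots,Z_n$ of the simplex with the claimed property have a common point. At that point, all $n^2$ matrix entries are touched. Each probe touches at most three entries, so $Q\ge n^2/3$. ◀

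### 8.2 An exponential gap for integration on a convex set

**Proof of Theorem 4(2).** For each *level* $k\ge1$, divide $[2^{-k-1},2^{-k}]$ into $2\cdot4^k$ closed *cells* of equal length $\ell_k$. For a cell $J$ of length $\ell$, let $\beta_J$ be the zigzag supported on $J$ that takes the values $0,\ell/4,0,-\ell/4,0$ at five equally spaced points. It is 1-Lipschitz and has integral zero.

The *coordinate* of $u$ in $J$ is $4(u(a_J)-\frac12)/\ell$, where $a_J$ is the peak of $\beta_J$. For any numbers $\xi_J\in[-1,1]$, the function $\frac12+\sum_J\xi_J\beta_J$ is a 1-Lipschitz element of $X$, with coordinates $\xi_J$ and integral $\frac12$.

Name the coordinates of level $k$, from left to right, $w_{k,1},\dots,w_{k,4^k}$ and $b_{k,1},\dots,b_{k,4^k}$. Put $w_{k,0}=0$ and $\Lambda(u)=\int_0^1u-\frac12$. Let $K$ be the set of 1-Lipschitz $u\in X$ such that, for all $k$ and $i$,
$$w_{k,4^k}=1,\qquad|b_{k,i}-\Lambda(u)|\le2^k(w_{k,i}-w_{k,i-1}).\tag{6}$$
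These conditions are closed and convex. Hence $K$ is convex and, by the Arzelà–Ascoli theorem, compact.

*The algorithm.* Take $k=p+3$. Bisect the range $0,\dots,4^k$, reading each midpoint value $w_{k,i}$ once, within $4^{-k}/2$, and keeping the half with the smaller observed increment. After $2k$ queries, we reach an index $i$ whose observed increment is at most $4^{-k}$. Its true increment is at most $2\cdot4^{-k}$. By (6), $b_{k,i}$ is within $2^{-p-2}$ of $\Lambda(u)$, and one more query reads it to any required precision. All numbers involved have $O(p)$ bits.

*The lower bound.* Fix a continuous algorithm with $Q$ probes. For $\mathbf t\in[0,1]^Q$, put
$$h_{k,i}(\mathbf t)=\max_j\mathrm{ReLU}\big(1-\mathrm{dist}(t_j,J_{k,i})/\ell_k\big),$$
where $J_{k,i}$ is the cell of $b_{k,i}$. Each $t_j$ contributes to at most three cells of a level, so $\sum_ih_{k,i}\le3Q$.

Define $u_{\mathbf t}=\frac12+\sum_J\xi_J\beta_J$ as follows. All $b_{k,i}$ are zero. At level $k$, the increments $w_{k,i}-w_{k,i-1}$ are proportional to $4^{-k}+h_{k,i}/Q$ and sum to 1. Then $u_{\mathbf t}\in K$. The normalizing sum is at most 4. So, whenever $J_{k,i}$ contains some $t_j$,
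$$2^k(w_{k,i}-w_{k,i-1})\ge\frac{2^{-k}+2^k/Q}{4}\ge\frac1{2\sqrt Q}.\tag{7}$$

The map $\mathbf t\mapsto u_{\mathbf t}$ is continuous, since each coordinate is continuous and $\ell_k\to0$. Compose it with the map that sends an argument to the probe positions of the algorithm. By Brouwer's theorem, this continuous self-map of $[0,1]^Q$ has a fixed point $\mathbf t$. On the argument $u_{\mathbf t}$, the algorithm probes exactly $t_1,\dots,t_Q$.

Put $\eta=1/(16(Q+1))$. On $[\frac12,1]$, consider the distance to the set $\{\frac12,1,t_1,\dots,t_Q\}$. Its graph consists of at most $Q+1$ triangles whose bases have total length $\frac12$, so its integral is at least $\eta$. Scale it down to a function $g$ of integral $\eta$, extended by zero. Define
$$u^\pm=u_{\mathbf t}\pm\Big(g+\eta\sum\beta_{J_{k,i}}\Big),$$
where the sum is over the cells $J_{k,i}$ that contain no $t_j$.

Both functions are 1-Lipschitz elements of $X$, and $\Lambda(u^\pm)=\pm\eta$. In a cell $J_{k,i}$ without a probe, the inequality in (6) holds because $b_{k,i}=\pm\eta$. In a cell with a probe, it holds by (7), since $\eta\le1/(2\sqrt Q)$. Thus $u^\pm\in K$.

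Both functions agree with $u_{\mathbf t}$ at every $t_j$, so the algorithm returns the same number on them. Their integrals differ by $2\eta$, so its error is at least $\eta$ on one of them. ◀

## 9 Conclusion

For total operators on $C([0,1]^d,[0,1])$, a fixed finite-dimensional network can replace the oracle machine at polynomial cost, without receiving any digit or any modulus of its argument. On sets of 1-Lipschitz functions, the network computes in polynomial time exactly the restrictions of total polynomial-time operators, and these can be fewer than the operators that machines compute. For functionals on a whole cube, the worst-case cost of choosing queries continuously is quadratic, up to logarithmic factors.

We leave three questions open.

1.) Can the factor $\log^2q$ in Theorem 5 be removed? That bound concerns feedforward networks. The fixed network rereads its argument many times, and we do not know the best exponent for it.

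2.) On which compact sets of functions does every polynomial-time operator have a total polynomial-time extension? By Theorem 4, convexity is not sufficient.

3.) Does Theorem 3 hold for a fixed network with an analytic activation, or for a polynomial differential equation in feedback with $u$? The latter would extend [5] to operators.
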